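# About the cost of Moreau-Yosida regularization in the linear minimal time crisis problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The time of crisis of a trajectory is the time it spends outside a convex set $K$. Bayen and Rapaport smooth this cost with the Moreau envelope of parameter $\varepsilon$. The resulting problem involves $K$ only through its projection, and it can be stated without guessing when the crises occur. We determine how many projections are needed to solve it. For linear systems of arbitrary dimension, with normalized data and unit horizon, and for any fixed accuracy $\eta\in(0,1)$, the worst-case number is $\exp(\Theta(\varepsilon^{-1/4}))$ as $\varepsilon\to0$. The lower bound holds for randomized methods, in dimension of order $\varepsilon^{-1/4}$, even when an optimal trajectory is known to have a given finite number of crossing times, all transverse. The matching method enumerates patterns of crises. It rests on a rearrangement showing that steps of length $o(\varepsilon^{1/4})$ suffice, although the regularization layer has width $\varepsilon^{1/2}$. For explicit polytopes $K$ in arbitrary dimension, we show that approximating the minimal time of crisis within any constant less than $1/2$ is NP-hard.

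**Keywords.** Optimal control, Time crisis, Regularization, Oracle complexity, Piecewise constant controls.

## 1 Introduction

Let us consider a linear control system together with a convex state constraint:

$$\dot x=Ax+u,\qquad x(0)=0,\qquad u(t)\in U,\qquad x(t)\in K,\qquad t\in[0,1]. \tag{1.1}$$

Finding a solution of (1.1) is a convex feasibility problem. When there is none, Doyen and Saint-Pierre [10] propose to minimize the *time of crisis*

$$J(u):=\int_0^1\mathbb 1_{K^c}(x_u(t))\,dt. \tag{1.2}$$

The integrand is discontinuous, and the hybrid maximum principle requires finitely many transverse crossings of $\partial K$, whose number has to be guessed. To avoid this guess, Bayen and Rapaport [5] replace (1.2), for general nonlinear dynamics, by

$$J_\varepsilon(u):=\int_0^1\Big(1-e^{-d(x_u(t),K)^2/2\varepsilon}\Big)dt, \tag{1.3}$$

and prove that minimizers converge along subsequences as $\varepsilon\to0$. Later works give second-order conditions [4], a penalty method [6], and necessary conditions under a weaker hypothesis than transversality [3]. Regularizations of hybrid and chattering problems are studied in [12, 8]. To our knowledge, no lower bound is known on the work needed to minimize (1.2) or (1.3).

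Our objective is to find out how much of the combinatorial difficulty the regularization removes. The integrand of (1.3) and its gradient are computed from the projection $P_K$. We therefore count evaluations of $P_K$, in the spirit of [14]. Assume that $\|A\|\le1$ and that $U$ lies in the unit ball. Let $Q(\varepsilon,\eta)$ be the number of projections needed to find an $\eta$-optimal control for (1.3), in the worst case over all dimensions. Every control is $1$-optimal. We prove that for every $\eta\in(0,1)$ and all small $\varepsilon$,

$$\exp\big(c_\eta\,\varepsilon^{-1/4}\big)\le Q(\varepsilon,\eta)\le\exp\big(C_\eta\,\varepsilon^{-1/4}\big). \tag{1.4}$$

The upper bound is attained by trying all patterns of crises on a grid. In the worst case, no method based on projections does better, apart from the constant in the exponent. The examples behind the lower bound have dimension of order $\varepsilon^{-1/4}$, which is necessary up to a logarithmic factor.

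For the lower bound we attach a random point to a ball, a device known from the approximation of radii of convex bodies [7]. What we add is a linear system and a time-independent convex set that turn the coordinates of this point into about $\varepsilon^{-1/4}$ successive crises. The same construction, combined with the hardness of hypergraph vertex cover [9], gives NP-hardness for explicit polytopes. A static relative of that result is the hardness of maximum feasible subsystems of linear inequalities [1].

The upper bound is more delicate. Averaging a control on $m$ steps may move its trajectory by an amount of order $1/m$, while the layer in (1.3) has width $\sqrt\varepsilon$. This leads to the exponent $1/2$. Second-order estimates are known for reachable sets (see [17, 18]), but they do not control the time spent in $K$. We rearrange the trajectory instead of tracking it. For any $\eta>0$, this yields a control with $m$ steps for which the distribution of the distance to $K$ is no worse, up to $O_\eta(m^{-2})$ in distance and $\eta$ in time. No controllability, transversality or smoothness of $K$ is required.

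Section 2 fixes the assumptions and the class of methods. Section 3 proves the lower bound. Section 4 proves the rearrangement and the upper bound, and ends with our main result, Theorem 4.1. Section 5 treats polytopes, the choice of the step size, and a bilinear system for which the upper bound fails. A measure-theoretic lemma is proved in the Appendix.

## 2 Background and problem statement

### 2.1 Main assumptions and notation

Norms are Euclidean, or the associated operator norms. We write $|E|$ for the Lebesgue measure of $E\subset\mathbb R$, $r^+:=\max(r,0)$, and $N_K(x)$ for the normal cone to $K$ at $x$. We assume the following.

(H1) One has $\|A\|\le1$, and $U$ is a non-empty compact convex subset of the closed unit ball of $\mathbb R^n$.

(H2) The set $K\subset\mathbb R^n$ is non-empty, compact and convex.

A translation and a change of units bring to this form any system $\dot x=Ax+Bu$ with a compact convex control set and a horizon $T$ such that $T\|A\|\le1$.

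Let $\mathcal U$ be the set of measurable controls $u:[0,1]\to U$. Let $\mathcal U_m$ be the subset of controls that are constant on each interval $[\frac{k-1}m,\frac km)$. By Gronwall's Lemma, the solutions of $\dot x=Ax+u$, $x(0)=0$, satisfy

$$\|x_u(t)\|\le2,\qquad\|\dot x_u(t)\|\le3,\qquad\|x_u(t)-x_v(t)\|\le3\|u-v\|_{L^2}. \tag{2.1}$$

Set $\Gamma(r):=1-e^{-r^2/2}$ for $r\ge0$, and $\Gamma(\infty):=1$. This function is increasing and $1$-Lipschitz, and $\Gamma(r)\ge1-1/r$. The integrand of (1.3) is $\Gamma(d(x_u(t),K)/\sqrt\varepsilon)$. We set

$$V:=\min_{u\in\mathcal U}J(u),\qquad V_\varepsilon:=\min_{u\in\mathcal U}J_\varepsilon(u).$$

Both minima are attained [5, Sections 2.1 and 3]. Since $J_\varepsilon\le J$, we have $0\le V_\varepsilon\le V\le1$.

Our examples will satisfy the following strong form of the transverse condition of [4, 5].

(H') Some minimizer of $J$ has a trajectory that meets $\partial K$ at finitely many times, all in $(0,1)$. At each of them, the control is continuous, $K$ coincides locally with a half-space, and the velocity is not tangent to $\partial K$.

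### 2.2 Projection methods

**Definition 2.1.** *A projection method with $q$ calls receives $n$, $A$, $U$ and $\varepsilon$. It chooses points $\xi_1,\dots,\xi_q\in\mathbb R^n$ one after the other, is told $P_K(\xi_i)$ after each choice, and returns a control $\hat u\in\mathcal U$. Each choice, and the output, may depend on the previous answers and, measurably, on a random seed. Other computations are free.*

*The method has accuracy $\eta$ in dimension $n$ if, for all data satisfying (H1)-(H2), one has $J_\varepsilon(\hat u)\le V_\varepsilon+\eta$ with probability at least $1/2$. We denote by $Q_n(\varepsilon,\eta)$ the least $q$ for which such a method exists, and we set $Q(\varepsilon,\eta):=\sup_nQ_n(\varepsilon,\eta)$.*

Adding a coordinate with zero dynamics, and replacing $K$ by $K\times[-1,1]$, shows that $Q_n$ is non-decreasing in $n$.

**Remark 2.1.** One call at $\xi$ decides whether $\xi\in K$, and gives a separating hyperplane if not. It also gives the Moreau envelope $d(\xi,K)^2/2\varepsilon$ and its gradient $(\xi-P_K(\xi))/\varepsilon$, for all values of $\varepsilon$ at once. The definition thus covers direct methods, shooting on the regularized Pontryagin system, continuation in $\varepsilon$ and random restarts, as long as they use $K$ only through these quantities.

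We shall use Hoeffding's inequality [13]. If $X_1,\dots,X_b$ are independent and centered, and $X_i$ takes values in an interval of length $r_i$, then for $t>0$,

$$\mathbb P\Big(\sum_iX_i\ge t\Big)\le\exp\Big(-2t^2\Big/\sum_ir_i^2\Big). \tag{2.2}$$

## 3 Lower bound on the number of projections

### 3.1 Encoding a convex set in a time crisis problem

Fix integers $g\ge4$ and $N\ge1$, and set

$$h:=\frac1{8g^2N},\qquad\Delta:=\frac h{g^2},\qquad\lambda:=\Delta^2=\frac1{64g^8N^2},\qquad\kappa:=\Big(1-\frac1g\Big)\Big(1-\frac2g\Big).$$

We cut $[0,1]$ into *slots* $C_k:=[kh,(k+1)h]$, $0\le k<1/h$, and give $C_k$ the label $j(k):=1+(k\bmod N)$. The slots form $8g^2$ successive *rounds* of $N$ slots, and each label occurs once per round. The time $1/g$ is the end of round number $8g$.

The state is $x=(s_1,s_2,y)\in\mathbb R\times\mathbb R\times\mathbb R^N$, with dynamics

$$\dot s_1=\tfrac12,\qquad\dot s_2=s_1,\qquad\dot y=v,\qquad v\in[-g^2\lambda,g^2\lambda]^N. \tag{3.1}$$

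Hypothesis (H1) holds because $\frac14+Ng^4\lambda^2\le1$. For $\tau\in[0,1]$, define the affine function $\ell_\tau(x):=s_2-\tau s_1+\tau^2/4$. Along every trajectory,

$$\ell_\tau(x(t))=\tfrac14(t-\tau)^2. \tag{3.2}$$

Let $Z\subset\mathbb R^N$ be a compact convex set containing $0$. We define $K(Z)$ as the set of points $x$ such that $|s_1|\le1$, $|s_2|\le1$, $y/\lambda\in Z$, and

$$\ell_\tau(x)\ge\tfrac14g^2\lambda\qquad\text{for all }\tau\in\big(h\mathbb Z\cap[0,1]\big)\cup\big(\Delta\mathbb Z\cap[0,1/g]\big), \tag{3.3}$$

$$\ell_\tau(x)\ge y_{j(k)}+\tfrac34\lambda\qquad\text{for all slots }C_k\text{ and all }\tau\in\Delta\mathbb Z\cap C_k. \tag{3.4}$$

This set is compact and convex, and it contains $(0,\frac12,0)$. Since $g^2\lambda=(h/g)^2$, a trajectory satisfies (3.3) exactly when $t$ belongs to one of the intervals

$$S_k:=[kh+h/g,\ (k+1)h-h/g],\qquad kh\ge1/g.$$

These intervals have total length $\kappa$. Finally, we set

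$$\omega(Z):=\frac1N\max_{z\in Z}\#\{j\;;\;z_j<-1/4\}.$$

**Lemma 3.1.** *Consider (3.1) with $K=K(Z)$, and write $\omega=\omega(Z)$.*

*(i) One has $V_\varepsilon\ge(1-\omega)\,\Gamma\big(\lambda/(10\sqrt\varepsilon)\big)$ and $V\ge1-\kappa\omega$.*

*(ii) Suppose that $Z$ contains a point $z^*\in\{-1,g-1\}^N$ with $\omega N$ entries equal to $-1$. Then $V=1-\kappa\omega$. If moreover $z^*\in\operatorname{Int}(Z)$, then (H') holds with exactly $16g(g-1)\omega N$ crossing times.*

*Proof.* (i) Fix a trajectory and a round, and write $z(t):=y(t)/\lambda$. We claim that at most $\omega N$ slots of the round contain a time at which $d(x(t),K)<\lambda/10$.

Suppose that $t_0$ is such a time. Then $\|z(t_0)-\bar z\|<1/10$ for some $\bar z\in Z$. Since $|\dot z_j|\le g^2$, each $z_j$ varies by at most $1/8$ during the round. Let $j$ be a label such that $\bar z_j\ge-1/4$. Then $z_j\ge-\frac14-\frac1{10}-\frac18>-\frac12$ throughout the round. Given $t$ in the slot $C_k$ with label $j$, choose $\tau\in\Delta\mathbb Z\cap C_k$ with $|t-\tau|\le\Delta/2$. By (3.2),

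$$y_j(t)+\tfrac34\lambda-\ell_\tau(x(t))\ge\tfrac14\lambda-\tfrac1{16}\lambda=\tfrac3{16}\lambda.$$

The left-hand side is an affine function of $x$ that is non-positive on $K$, and its gradient has norm at most $\sqrt3$. Hence $d(x(t),K)\ge\sqrt3\lambda/16>\lambda/10$. At most $\omega N$ labels satisfy $\bar z_j<-1/4$, so the claim is proved.

It follows that $d(x(t),K)\ge\lambda/10$ on a set of measure at least $1-\omega$, which gives the first inequality. In each round, the trajectory can be in $K$ only during at most $\omega N$ of the intervals $S_k$. This gives the second.

(ii) Take $v=g\lambda z^*$ on $[0,1/g]$ and $v=0$ afterwards, so that $y(t)=\lambda z^*$ for $t\ge1/g$. Let $t\in S_k$ with $z^*_{j(k)}=-1$. The constraints (3.4) of the slot $C_k$ hold strictly, because their right-hand side is negative. For a constraint of another slot we have $|t-\tau|\ge h/g$, and thus

$$\ell_\tau(x(t))\ge\tfrac14g^2\lambda\ge g\lambda>(g-1)\lambda+\tfrac34\lambda.$$

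Hence $x(t)\in K$. If instead $z^*_{j(k)}=g-1$, the computation in (i) shows that $x(t)\notin K$ on $C_k$. The trajectory is therefore in $K$ exactly on $(8g^2-8g)\omega N$ intervals $S_k$, of total length $\kappa\omega$. By (i), it is optimal.

Assume that $z^*\in\operatorname{Int}(Z)$. In the interior of these intervals no constraint is active. At each endpoint exactly one is active, of type (3.3), and $\frac d{dt}\ell_\tau(x(t))=\pm h/(2g)\neq0$. The control is constant near these times, so (H') holds. $\square$

### 3.2 Sets that projections cannot tell apart

We now take $N=gb$, where $b\ge1$ is an integer. We index the coordinates of $z\in\mathbb R^N$ by pairs $(i,l)$, with $1\le i\le b$ and $1\le l\le g$. For $\sigma\in\{1,\dots,g\}^b$, let

$$z^\sigma_{i,l}:=\begin{cases}g-1&\text{if }l=\sigma_i,\\-1&\text{otherwise.}\end{cases}$$

Let $B_0$ be the closed ball of center $0$ and radius $\sqrt b/4$, and set

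$$B_\sigma:=\operatorname{conv}\big(B_0\cup\{2z^\sigma\}\big),\qquad H:=\Big\{z\;;\;\sum_lz_{i,l}\ge-1\text{ for all }i\Big\},$$

$$K_0:=K(B_0\cap H),\qquad K_\sigma:=K(B_\sigma\cap H).$$

In what follows $\sigma$ is uniformly distributed, and $p:=\exp(-b/(64g^2))$.

**Proposition 3.1.** *Assume that $640g^{11}b^2\sqrt\varepsilon\le1$, and consider (3.1) in dimension $gb+2$.*

*(i) For every $\sigma$, the problem with $K=K_\sigma$ satisfies $V_\varepsilon\le V\le4/g$, and (H') holds with $16g(g-1)^2b$ crossing times.*

*(ii) Any projection method with $q$ calls, applied to $K_\sigma$, returns a control $\hat u$ such that*

$$\mathbb P\big(J_\varepsilon(\hat u)<1-3/g\big)\le(q+g)\,p.$$

The proof uses the following lemma.

**Lemma 3.2.** *For every $\xi\in\mathbb R^{N+2}$, one has $\mathbb P\big(P_{K_\sigma}(\xi)\ne P_{K_0}(\xi)\big)\le p$.*

*Proof.* There is a polyhedron $D$, independent of $\sigma$, such that

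$$K_0=D\cap(\mathbb R^2\times\lambda B_0),\qquad K_\sigma=D\cap(\mathbb R^2\times\lambda B_\sigma).$$

The point $(0,\frac12,0)$ belongs to $D$ and to the interior of $\mathbb R^2\times\lambda B_0$. Hence the normal cone to $K_0$ is the sum of the normal cones to these two sets [16, Corollary 23.8.1]. Writing $\bar x=(\bar s_1,\bar s_2,\lambda\bar z):=P_{K_0}(\xi)$, we obtain

$$\xi-\bar x=n_1+(0,0,n_2),\qquad n_1\in N_D(\bar x),\quad n_2\in N_{B_0}(\bar z).$$

If $n_2\cdot(2z^\sigma-\bar z)\le0$, then $n_2\in N_{B_\sigma}(\bar z)$. In that case $\xi-\bar x\in N_{K_\sigma}(\bar x)$, that is, $P_{K_\sigma}(\xi)=\bar x$.

We may therefore assume that $n_2\ne0$. The unit vector $e:=n_2/\|n_2\|$ satisfies $e\cdot\bar z=\sqrt b/4$, so the projections can differ only if $e\cdot z^\sigma>\sqrt b/8$. Now $e\cdot z^\sigma=\sum_iX_i$, where the variables

$$X_i:=g\,e_{i,\sigma_i}-\sum_le_{i,l}$$

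are independent and centered. The range of $X_i$ has length $r_i=g(\max_le_{i,l}-\min_le_{i,l})$, so $r_i^2\le2g^2\sum_le_{i,l}^2$. Thus $\sum_ir_i^2\le2g^2$, and (2.2) gives the result. $\square$

*Proof of Proposition 3.1.* (i) If $z\in H$, then for each $i$ some entry $z_{i,l}$ is at least $-1/g\ge-1/4$. Hence $\omega(B_\sigma\cap H)\le1-1/g$, and $z^\sigma$ attains this bound. The point $z^\sigma$ is interior to $H$. It is also interior to $B_\sigma$, being the midpoint of $0$ and $2z^\sigma$. Lemma 3.1(ii) gives (H') with the stated number of crossings, and

$$V=1-(1-1/g)^2(1-2/g)\le4/g.$$

(ii) A point of $B_0$ has at most $b$ entries below $-1/4$, so $\omega(B_0\cap H)\le1/g$. The assumption on $\varepsilon$ means that $\lambda/(10\sqrt\varepsilon)\ge g$. By Lemma 3.1(i), the regularized cost of every control, relative to $K_0$, is at least $(1-1/g)^2\ge1-2/g$.

Fix the seed and run the method on $K_0$. It chooses points $\xi_1,\dots,\xi_q$ and returns a control $u_0$, none of which depends on $\sigma$. By Lemma 3.2, with probability at least $1-qp$ the projections of all these points onto $K_\sigma$ and onto $K_0$ agree. In that event, by induction on the calls, the method also returns $u_0$ on $K_\sigma$.

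Let $\theta(\sigma)$ be the measure of the set of times at which $P_{K_\sigma}(x_{u_0}(t))\ne P_{K_0}(x_{u_0}(t))$. By Lemma 3.2 and Fubini's Theorem, $\mathbb E\theta\le p$. Hence $\theta\le1/g$ with probability at least $1-gp$. The integrand of $J_\varepsilon$ takes values in $[0,1]$, so the cost of $u_0$ relative to $K_\sigma$ is then at least $1-3/g$. Averaging over the seed ends the proof. $\square$

**Remark 3.1.** No accuracy was required of the method in (ii). The bound therefore also applies to methods designed for the family $(K_\sigma)$, which know the value $V$ and the number of crossing times in advance.

## 4 Rearrangement of a trajectory and upper bound

### 4.1 A rearrangement of second order

For a control $\bar u\in\mathcal U_m$ and $1\le k\le m$, let

$$D_k(\bar u):=\max\Big\{d(x_{\bar u}(t),K)\;;\;\tfrac{k-1}m\le t\le\tfrac km\Big\}.$$

**Proposition 4.1.** *For every $\eta\in(0,1)$ there is a constant $M\ge1$, depending only on $\eta$, with the following property. Under (H1)-(H2), for every $u\in\mathcal U$ and every $m\ge1$, there is $\bar u\in\mathcal U_m$ such that for all $r\ge0$,*

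$$\frac1m\#\Big\{k\;;\;D_k(\bar u)>r+\frac M{m^2}\Big\}\le\big|\{t\;;\;d(x_u(t),K)>r\}\big|+\eta. \tag{4.1}$$

The new trajectory is made of averages of the old one, each taken over times at which the distance to $K$ has comparable values. The next lemma, proved in the Appendix, provides the averaging measures. Their monotonicity will make the new control admissible. The fact that they add up exactly to Lebesgue measure will prevent errors from accumulating.

**Lemma 4.1.** *Let $L\ge1$ be an integer and $R:=6L^2$. There is $M_0=M_0(L)\ge1$ with the following property. Let $m\ge RM_0$, and let $E_1,\dots,E_L$ be a measurable partition of $[0,1]$. Then there are a positive multiple $a$ of $1/m$ with $w:=Ra\le M_0/m$, and absolutely continuous probability measures $\mu_0,\dots,\mu_{j^*}$ on $[0,1]$, such that $j^*a+w\le1$ and:*

*(a) $\mu_j$ gives mass $1/R$ to each interval $[ia,(i+1)a)$ with $j\le i<j+R$, and its barycenter is $\tau_j:=ja+w/2$;*

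*(b) for each $t$, the number $G_j(t):=\mu_j((t,1])$ is non-decreasing in $j$;*

*(c) the measure $a\sum_j\mu_j$ coincides with Lebesgue measure on $[w,j^*a)$;*

*(d) the sets $F_c:=\{j<j^*\;;\;\mu_j(E_c)=\mu_{j+1}(E_c)=1\}$ satisfy*

$$\sum_{c=1}^L\big(|E_c|-a\,\#F_c\big)^+\le\frac1L.$$

**Lemma 4.2.** *Let $(\mu_j)$ be as in Lemma 4.1, let $u\in\mathcal U$, and write $x:=x_u$. Let $y$ be the piecewise affine function on $[0,\tau_{j^*}]$ with nodes $y(0)=0$ and $y(\tau_j)=\int x\,d\mu_j$. Then there is $\bar u\in\mathcal U_m$ such that $\|x_{\bar u}-y\|\le30w^2$ on $[0,\tau_{j^*}]$.*

*Proof.* Let $\mu_{-1}$ be the Dirac mass at $0$, and put $\tau_{-1}:=0$, $G_{-1}:=0$. By Fubini's Theorem,

$$\int_0^1G_j\,dt=\tau_j,\qquad y(\tau_j)=\int_0^1G_j\,\dot x\,dt. \tag{4.2}$$

By (b), $f_j:=(G_j-G_{j-1})/(\tau_j-\tau_{j-1})$ is a probability density for $j\ge0$. On $[\tau_{j-1},\tau_j)$, define $\bar u:=\int_0^1f_ju\,dt$, which belongs to $U$. Give $\bar u$ any constant value in $U$ on $[\tau_{j^*},1]$. Since $R$ is even, each $\tau_j$ is a multiple of $1/m$, so $\bar u\in\mathcal U_m$. On $(\tau_{j-1},\tau_j)$ we also have $\dot y=\int_0^1f_j\dot x\,dt$, whence $\|\dot y\|\le3$.

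Consider the defect $\rho(t):=y(t)-\int_0^t(Ay+\bar u)$, and the positive measures

$$\alpha_j:=G_j\,dt,\qquad\beta_j:=\sum_{l=0}^j(\tau_l-\tau_{l-1})\frac{\mu_{l-1}+\mu_l}2.$$

Both have mass $\tau_j$ and are concentrated on $[0,ja+w)$. We have $\int_0^{\tau_j}\bar u=\int_0^1G_ju$ and $\int_0^{\tau_j}y=\int x\,d\beta_j$. Hence (4.2) gives

$$\rho(\tau_j)=A\int x\,d(\alpha_j-\beta_j). \tag{4.3}$$

If two positive measures of equal mass $v$ are concentrated on an interval of length $\ell$, the integrals of $x$ against them differ by at most $3v\ell$. This follows by subtracting the value of $x$ at the midpoint. For $j<R$, we take $v\le3w/2$ and $\ell=2w$, and obtain $\|\rho(\tau_j)\|\le9w^2$.

Let now $j\ge R$. By (a), $\alpha_j$ is Lebesgue measure on $[0,ja)$. Only the measures $\mu_l$ with $1\le l\le j-1$ charge $[w,ja)$, and each has weight $a$ in $\beta_j$. By (c), $\beta_j=\alpha_j$ on $[w,ja)$. Moreover, by (a),

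$$\beta_j([0,w))=\frac w4+\Big(\frac w4+\frac a2\Big)+a\sum_{l=1}^{R-1}\frac{R-l}R=w=\alpha_j([0,w)).$$

Both measures therefore have mass $w/2$ on $[ja,ja+w)$. Applying the previous estimate on $[0,w)$ and on $[ja,ja+w)$ gives $\|\rho(\tau_j)\|\le3w^2+\frac32w^2\le9w^2$.

Consecutive nodes are at distance at most $w/2$, and between them $\|\ddot\rho\|=\|A\dot y\|\le3$. So $\rho$ is within $\frac38(w/2)^2$ of its affine interpolant, and $\|\rho\|\le10w^2$ on $[0,\tau_{j^*}]$. Since

$$y(t)-x_{\bar u}(t)=\rho(t)+\int_0^tA(y-x_{\bar u}),$$

Gronwall's Lemma gives the result. $\square$

*Proof of Proposition 4.1.* Take $L:=\lceil2/\eta\rceil$, let $R$ and $M_0$ be as in Lemma 4.1, and set $M:=4R^2M_0^2$. Write $\varphi(t):=d(x_u(t),K)$.

Suppose that $m<RM_0$, so that $M/m^2\ge4$. By (2.1), any constant control satisfies $D_k(\bar u)\le\min\varphi+4$. If $r\ge\min\varphi$, the left-hand side of (4.1) is zero. Otherwise the right-hand side exceeds $1$.

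Suppose now that $m\ge RM_0$. Split $[0,1]$ into sets $E_1,\dots,E_L$ of measure $1/L$ such that the values of $\varphi$ on $E_c$ do not exceed its values on $E_{c+1}$. This is possible because Lebesgue measure has no atoms. Apply Lemmas 4.1 and 4.2 to this partition.

Fix $r\ge0$ and let $c_0:=\lfloor L\,|\{\varphi\le r\}|\rfloor$. Then $\varphi\le r$ almost everywhere on $E_1\cup\dots\cup E_{c_0}$. Let $j\in F_c$ with $c\le c_0$. Since $d(\cdot,K)$ is convex, Jensen's inequality gives $d(y(t),K)\le r$ for $t=\tau_j$ and $t=\tau_{j+1}$, hence for all $t$ between them. By Lemma 4.2,

$$d(x_{\bar u}(t),K)\le r+30w^2\le r+M/m^2\qquad\text{on }[\tau_j,\tau_{j+1}].$$

Each of these intervals is a union of steps of the grid, and the sets $F_c$ are disjoint. By (d), their total length is at least

$$\frac{c_0}L-\frac1L\ge|\{\varphi\le r\}|-\frac2L.$$

Passing to complements gives (4.1). $\square$

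**Corollary 4.1.** *For every $\varepsilon>0$, the control $\bar u$ of Proposition 4.1 satisfies*

$$J_\varepsilon(\bar u)\le\frac1m\sum_{k=1}^m\Gamma\Big(\frac{D_k(\bar u)}{\sqrt\varepsilon}\Big)\le J_\varepsilon(u)+\eta+\frac M{m^2\sqrt\varepsilon}.$$

*Proof.* The first inequality is immediate. For the second, take $r=s\sqrt\varepsilon$ in (4.1), multiply by $\Gamma'(s)$, and integrate over $s>0$. This gives

$$\frac1m\sum_k\Gamma\Big(\frac{(D_k(\bar u)-M/m^2)^+}{\sqrt\varepsilon}\Big)\le J_\varepsilon(u)+\eta.$$

We conclude by using that $\Gamma$ is $1$-Lipschitz. $\square$

**Remark 4.1.** (i) The case $r=0$ of (4.1) concerns the original problem. Even if every optimal trajectory has infinitely many crises, some trajectory stays within $M/m^2$ of $K$ outside at most $m$ intervals of total length at most $V+\eta$.

(ii) The constant $M$ given by the proof is exponential in a power of $1/\eta$. The estimate identifies the order in $m$, and is not meant as a practical error bound.

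### 4.2 Enumeration of the patterns of crises

**Proposition 4.2.** *Let $\eta\in(0,1)$, $\delta:=\eta\sqrt\varepsilon$ and $m:=\lceil(M/\delta)^{1/2}\rceil$, with $M$ as in Proposition 4.1. In every dimension, there is a deterministic projection method of accuracy $5\eta$ whose number of calls is at most*

$$\big(\lceil\eta^{-2}\rceil+1\big)^m\,(m+1)\,\lceil36/\delta^2\rceil. \tag{4.4}$$

*Proof.* Let $\mathcal L:=\{\delta,2\delta,\dots,\lceil\eta^{-2}\rceil\delta,\infty\}$. Rounding a number $D\ge0$ up to $\mathcal L$ increases $\Gamma(D/\sqrt\varepsilon)$ by at most $\eta$, because $\Gamma$ is $1$-Lipschitz and $\Gamma(1/\eta)\ge1-\eta$. For a *pattern* $\pi\in\mathcal L^m$, define

$$\Psi(\pi):=\frac1m\sum_k\Gamma\Big(\frac{\pi_k}{\sqrt\varepsilon}\Big),\qquad\Phi_\pi(u):=\max_{1\le k\le m}\ \max_{t\in\{\frac{k-1}m,\frac km\}}\big(d(x_u(t),K)-\pi_k\big)^+.$$

On the space of step functions with the $L^2$ norm, $\Phi_\pi$ is convex and $3$-Lipschitz by (2.1). Its value and a subgradient at a given $u$ are obtained from $m+1$ projections onto $K$. The convex set $\mathcal U_m$ has diameter at most $2$.

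With $I$ evaluations, the projected subgradient method minimizes a convex $\ell$-Lipschitz function on a compact convex set of diameter $D$ up to an error $\ell D/\sqrt I$ [15, Section 3.2.3]. Taking $I=\lceil36/\delta^2\rceil$, we find for each $\pi$ a control $u_\pi\in\mathcal U_m$ with

$$\Phi_\pi(u_\pi)\le\min_{\mathcal U_m}\Phi_\pi+\delta.$$

Call $\pi$ *accepted* if $\Phi_\pi(u_\pi)\le\delta$. The method returns $u_\pi$ for an accepted pattern with least $\Psi(\pi)$. The number of calls is bounded by (4.4).

On each step we have $\|\ddot x_{u_\pi}\|\le3$, so the trajectory is within $3/(8m^2)\le\delta$ of its chord. If $\pi$ is accepted, the convexity of the distance then gives $D_k(u_\pi)\le\pi_k+2\delta$. Hence

$$J_\varepsilon(u_\pi)\le\Psi(\pi)+2\eta.$$

Finally, apply Corollary 4.1 to a minimizer of $J_\varepsilon$, and let $\pi^*$ be obtained by rounding the numbers $D_k(\bar u)$ up to $\mathcal L$. Then $\Phi_{\pi^*}(\bar u)=0$, so $\pi^*$ is accepted. Since $M/m^2\le\delta$, we have $\Psi(\pi^*)\le V_\varepsilon+3\eta$. The returned control thus has cost at most $V_\varepsilon+5\eta$. $\square$

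We can now combine Propositions 3.1 and 4.2.

**Theorem 4.1.** *Consider the problems satisfying (H1)-(H2), and let $\eta\in(0,1)$. There are constants $c_\eta,C_\eta>0$ with the following properties.*

*(i) Whenever $\min(n,\varepsilon^{-1/4})\ge C_\eta$, one has*

$$c_\eta\min\big(n,\varepsilon^{-1/4}\big)\le\log Q_n(\varepsilon,\eta)\le C_\eta\min\big(n\log(1/\varepsilon),\varepsilon^{-1/4}\big).$$

*In particular, (1.4) holds for all small $\varepsilon$. The upper bound is attained by deterministic methods.*

*(ii) For $n\ge C_\eta$, a projection method that achieves $J(\hat u)\le V+\eta$ with probability at least $1/2$ on all problems of dimension $n$ needs at least $\exp(c_\eta n)$ calls.*

*(iii) Both lower bounds remain true if the method is required to succeed only on problems satisfying (H'), and is told $V$ and the number of crossing times.*

*Proof.* Fix an integer $g>7/(1-\eta)$, so that $4/g+\eta<1-3/g$, and take

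$$b:=\Big\lfloor\min\Big(\frac{n-2}g,\ (640g^{11})^{-1/2}\varepsilon^{-1/4}\Big)\Big\rfloor.$$

We have $b\ge1$ if $C_\eta$ is large enough. Complete the problems of Proposition 3.1 to dimension $n$ as in Section 2.2, which preserves (H'). A method of accuracy $\eta$ on these problems must satisfy $(q+g)p\ge1/2$, that is,

$$q\ge\tfrac12\exp\big(b/(64g^2)\big)-g.$$

This proves the lower bound in (i). For (ii), take $\varepsilon$ so small that $b=\lfloor(n-2)/g\rfloor$, and use $J\ge J_\varepsilon$ and $V\le4/g$. Assertion (iii) follows from Remark 3.1.

For $\varepsilon\le1$, Proposition 4.2 with $\eta/5$ in place of $\eta$ gives $\log Q_n\le C_\eta\varepsilon^{-1/4}$. For the other upper bound, put $\delta:=\eta\sqrt\varepsilon/3$. Project the points of a $\delta$-net of the ball of radius $2$; such a net exists with at most $(1+4/\delta)^n$ points. This determines $d(\cdot,K)$ on that ball up to $\delta$. By (2.1), it determines $J_\varepsilon$ up to $\eta/3$ on all of $\mathcal U$. An $\eta/3$-minimizer of this approximation is $\eta$-optimal. $\square$

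## 5 Three illustrations

### 5.1 Explicit polytopes

The difficulty persists when a full description of $K$ is available.

**Proposition 5.1.** *Fix $\eta\in(0,1/2)$. Take as input, in arbitrary dimension, a rational matrix $A$, a rational box $U$ and a polytope $K$ given by rational inequalities, satisfying (H1)-(H2). It is NP-hard to approximate $V$ within additive error $\eta$. The same holds for $V_\varepsilon$, where $1/\varepsilon$ is an integer given in unary.*

The range of $\eta$ is the best possible, since the constant answer $1/2$ has error at most $1/2$.

*Proof.* A set of vertices of a hypergraph is *independent* if it contains no edge. Let $\alpha$ be the largest proportion of the vertices in an independent set. We use the following theorem of Dinur, Guruswami, Khot and Regev [9], in the unweighted form stated in [11, Theorem 5]. For fixed $g\ge3$ and $\zeta>0$, it is NP-hard to distinguish $g$-uniform hypergraphs with $\alpha\ge1-\frac{1+\zeta}{g-1}$ from those with $\alpha\le\zeta$. With $\zeta=1/g$, the two cases imply $\alpha\ge1-2/g$ and $\alpha\le1/g$ respectively.

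Fix $g>7/(1-2\eta)$. Given such a hypergraph on $N$ vertices, set

$$Z:=\Big\{z\in[-1,g-1]^N\;;\;\sum_{j\in e}z_j\ge0\text{ for every edge }e\Big\}.$$

For $z\in Z$, the set $\{j\;;\;z_j<-1/4\}$ is independent. Conversely, the vector equal to $-1$ on an independent set and to $g-1$ elsewhere belongs to $Z$. Hence $\omega(Z)=\alpha$, and Lemma 3.1 gives $V=1-\kappa\alpha$ for the polytope $K(Z)$.

Take $1/\varepsilon:=(640g^9N^2)^2$, so that $\lambda/(10\sqrt\varepsilon)=g$. All the data are computed in polynomial time. In the first case $V_\varepsilon\le V\le5/g$. In the second, Lemma 3.1(i) gives $V\ge V_\varepsilon\ge1-2/g$. The gap exceeds $2\eta$. $\square$

### 5.2 The step size of a direct method

Let $V_{\varepsilon,m}:=\min_{\mathcal U_m}J_\varepsilon$. Let $\mathcal E(\varepsilon,m)$ be the supremum of $V_{\varepsilon,m}-V_\varepsilon$ over all data satisfying (H1)-(H2), in all dimensions.

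**Proposition 5.2.** *For sequences $\varepsilon_i>0$ and $m_i\ge1$, one has $\mathcal E(\varepsilon_i,m_i)\to0$ if and only if $m_i\,\varepsilon_i^{1/4}\to\infty$.*

*Proof.* Sufficiency follows from Corollary 4.1, since $\eta$ is arbitrary. For necessity, consider in $\mathbb R^3$

$$\dot s_1=\tfrac12,\qquad\dot s_2=s_1,\qquad\dot y=v\in[0,\tfrac12],\qquad K:=\{x\in[-1,1]^3\;;\;y=s_2\}.$$

The control $v(t)=t/2$ shows that $V_\varepsilon=0$. For a control in $\mathcal U_m$, the function $4(s_2-y)$ is a monic quadratic polynomial on each step. Its modulus exceeds $1/(64m^2)$ unless $t$ is within $1/(8m)$ of the real part of a root. So on at least half of each step,

$$d(x(t),K)\ge\frac{|s_2(t)-y(t)|}{\sqrt2}\ge\frac1{400m^2}.$$

Hence $\mathcal E(\varepsilon,m)\ge\frac12\Gamma\big(1/(400m^2\sqrt\varepsilon)\big)$, which tends to zero only if $m^2\sqrt\varepsilon\to\infty$. $\square$

### 5.3 Controlled rotations

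The example solved in [5] is a planar rotation with controlled speed. For controlled rotations in higher dimension, there is no bound independent of $n$, even for fixed $\varepsilon$.

**Proposition 5.3.** *Let $n\ge2$, and consider $\dot x=ux$, $x(0)=(1,0,\dots,0)$, where $u$ is a skew-symmetric matrix with $\|u\|\le2\pi$. For $\varepsilon=1/16$, a projection method of accuracy $1/4$ for all sets $K$ satisfying (H2) needs at least $\frac12e^{n/8}-10$ calls.*

*Proof.* Let $K_0$ be the closed ball of center $0$ and radius $1/2$. For $\sigma$ uniform in $\{-1,1\}^n$, let $K_\sigma:=\operatorname{conv}(K_0\cup\{\sigma/\sqrt n\})$. Trajectories stay on the unit sphere, so every control has cost $\Gamma(2)>0.86$ relative to $K_0$. One can reach $\sigma/\sqrt n$ in time at most $1/2$ and stay there, so $V_\varepsilon\le1/2$ for $K_\sigma$.

The projections of $\xi$ onto the two sets can differ only if $\xi\cdot\sigma>\frac12\sqrt n\,\|\xi\|$. By (2.2), this has probability at most $e^{-n/8}$. We repeat the proof of Proposition 3.1(ii), with the threshold $1/10$ for $\theta$. The returned control has cost greater than $0.76$, except with probability at most $(q+10)e^{-n/8}$. Accuracy $1/4$ forces this quantity to be at least $1/2$. $\square$

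## 6 Conclusions and Perspectives

The Moreau-Yosida regularization makes it possible to write optimality conditions without knowing the crises in advance. In high dimension, it does not remove the search among them. For normalized linear systems and fixed accuracy, the worst-case number of projections is $\exp(\Theta(\varepsilon^{-1/4}))$, and transversality of an optimal trajectory does not reduce it.

Two quantitative questions remain open. Our bounds on $\log Q_n$ differ by at most a logarithmic factor when $n$ is small compared with $\varepsilon^{-1/4}$, and we do not know which is correct. We also do not know whether the constant $M$ of Proposition 4.1 can be taken polynomial in $1/\eta$, which would be needed to use the rearrangement at high accuracy.

## 7 Appendix

We prove Lemma 4.1. The first step is the classical energy increment argument, in the form used for words in [2].

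*Step 1: choice of a scale.* Set

$$\zeta:=\frac1{8R^2},\qquad\Lambda:=8R^4,\qquad s^*:=\frac{R\Lambda}{\zeta^2},\qquad M_0:=\Lambda^{s^*}.$$

Let $T'$ be the largest multiple of $M_0/m$ in $[0,1]$, so that $1-T'\le1/R$. For $0\le s\le s^*$, cut $[0,T')$ into intervals of length $\Lambda^s/m$. Let $\Pi_s$ be the corresponding averaging operator on $L^2([0,T'),\mathbb R^L)$, and let $f:=(\mathbb 1_{E_1},\dots,\mathbb 1_{E_L})$. The partitions are nested, so

$$\sum_{s<s^*}\|\Pi_sf-\Pi_{s+1}f\|_{L^2}^2\le\|f\|_{L^2}^2\le1.$$

Fix an index $s$ whose term is at most $1/s^*$.

We call *atoms* the intervals of length $\Lambda^s/m$, and *blocks* those of length $W:=\Lambda^{s+1}/m$. Put $a:=8R^2\Lambda^s/m$, and call *cells* the intervals $I_i:=[ia,(i+1)a)\subset[0,T')$. A cell consists of $1/\zeta$ atoms, and a block consists of $R^2$ cells. We have $w=Ra\le W\le M_0/m$.

A block is *good* if $\|\Pi_sf-\Pi_{s+1}f\|\le\zeta$ on each of its atoms. Any other block contributes at least $\zeta^2W/\Lambda$ to the chosen term, so these blocks have total length at most $\Lambda/(\zeta^2s^*)=1/R$. The union $\mathcal G$ of the good blocks thus satisfies

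$$|[0,1]\setminus\mathcal G|\le2/R. \tag{7.1}$$

*Step 2: decomposition of a cell.* For each cell $I_i$, we construct absolutely continuous probability measures $\nu_{i,0},\dots,\nu_{i,R-1}$ on $I_i$. Each has its barycenter at the midpoint of $I_i$, and

$$\frac aR\sum_{r=0}^{R-1}\nu_{i,r}=\mathbb 1_{I_i}\,dt. \tag{7.2}$$

Outside $\mathcal G$, we take them all uniform.

Consider a good block. Let $\theta_c$ be the proportion of it occupied by $E_c$, and set $n_c:=(\lfloor R\theta_c\rfloor-1)^+$. Then $n_c\ge R\theta_c-2$ and $\sum_cn_c<R$. Fix a cell of this block and identify it affinely with $[-\frac12,\frac12)$, so that its atoms have length $\zeta$.

Let $c$ be such that $n_c>0$, and let $E$ be the image of the part of $E_c$ in this cell. The density of $E$ in each atom is within $\zeta$ of $\theta_c$. Hence

$$|E|\ge\theta_c-\zeta,\qquad\Big|\int_Et\,dt\Big|\le\zeta.$$

For the second estimate, replacing $t$ by the midpoint of its atom costs at most $\zeta/2$. Replacing the densities by $\theta_c$ costs at most $\zeta/2$ again, and the remaining sum vanishes by symmetry.

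By reflection, we may assume that $\int_Et\,dt\ge0$. The continuous function $t_0\mapsto\int_{E\cap[-1/2,t_0]}t\,dt$ is non-positive at $0$, so it vanishes at some $t_0\in[0,\frac12]$. Put $E':=E\cap[-\frac12,t_0]$. The set $E\setminus E'$ lies in $[0,\frac12]$, and therefore

$$\tfrac12|E\setminus E'|^2\le\int_{E\setminus E'}t\,dt\le\zeta.$$

This gives $|E\setminus E'|\le1/(2R)$, whence $|E'|\ge\theta_c-1/R\ge n_c/R$. The uniform probability measure $\nu^c$ on $E'$ has barycenter $0$ and satisfies $\frac{n_c}R\nu^c\le\mathbb 1_E\,dt$.

The sets $E_c$ are disjoint, so the measure $dt-\sum_{c:\,n_c>0}\frac{n_c}R\nu^c$ is non-negative. It has positive mass and barycenter $0$. Let $\nu^0$ be its normalization. We define $\nu_{i,0},\dots,\nu_{i,R-1}$ by listing $n_1$ copies of $\nu^1$, then $n_2$ copies of $\nu^2$, and so on, completing the list with copies of $\nu^0$, and mapping back to $I_i$. Then (7.2) holds. The indices $r$ assigned to a given $c$ are consecutive, and they are the same for all cells of the block.

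*Step 3: the measures $\mu_j$.* Let $j^*:=T'/a-R$, and define

$$\mu_j:=\frac1R\sum_{i=j}^{j+R-1}\nu_{i,\,j\bmod R},\qquad0\le j\le j^*.$$

Property (a) follows from the position of the barycenters of the $\nu_{i,r}$. For (b), pair the term of $\mu_j$ carried by $I_i$ with the term of $\mu_{j+1}$ carried by $I_{i+1}$, which lies to its right. For (c), a cell $I_i\subset[w,j^*a)$ is charged by $\mu_j$ exactly for $i-R<j\le i$. These indices run through all residues modulo $R$, and (7.2) applies.

It remains to prove (d). Consider a good block with first cell $I_{i_0}$, where $i_0$ is a multiple of $R$. Let $j=i_0+lR+r$, with $0\le l\le R-2$ and with both $r$ and $r+1$ assigned to $c$. Then $j<j^*$, and all cells charged by $\mu_j$ or $\mu_{j+1}$ lie in the block. Hence $j\in F_c$. The block therefore contributes to $a\,\#F_c$ at least

$$a(R-1)(n_c-1)\ge W\Big(1-\frac1R\Big)\Big(\theta_c-\frac3R\Big)\ge W\Big(\theta_c-\frac4R\Big).$$

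Summing over the good blocks gives $a\,\#F_c\ge|E_c\cap\mathcal G|-4/R$. By (7.1),

$$\sum_c\big(|E_c|-a\,\#F_c\big)^+\le\frac2R+\frac{4L}R\le\frac1L.\qquad\square$$
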